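# THE QUADRATIC COST OF VARIABLE SELECTION IN SUFFICIENT DIMENSION REDUCTION FOR HIGH-DIMENSIONAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

This paper determines how far the double-slicing theorem of Ding, Qian and Wang (*Ann. Statist.* **48** (2020) 2132–2154) can be improved under its own distributional assumptions. The main ones are the linearity condition, sub-Gaussian tails for each covariate separately, and a nondegenerate covariance matrix and slicing kernel. Suppose that at most $q$ of $p\ge 3q$ covariates are active, that the structural dimension is bounded, and that $n$ exceeds $q$ times the number of slices by logarithmic factors. We show that the minimax rate for the central subspace of the survival and censoring times is $\{q\log q\,\log(p/q)/n\}^{1/2}$. If the weakest signal $a$ is at most a small multiple of $q^{-1/2}$, its largest possible order, then exact variable selection is possible if and only if $na^2$ is at least of order $(q+\log p)\log q$. Thus selection requires order $q^2\log q$ observations in the worst case, although estimation requires a number only nearly linear in $q$. The lower bounds hold within Cox models with a known baseline hazard, independent censoring and a well-conditioned covariance matrix. For these models, with boundedly many slices and $p$ polynomial in $q$, the quadratic cost disappears if the covariance matrix is known or the censoring is removed.

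*MSC2020 subject classifications.* Primary 62C20, 62J07; secondary 62N02.

*Key words and phrases.* Censored data, double slicing, linearity condition, marginal sub-Gaussianity, minimax lower bound, support recovery.

## 1. Introduction

Sufficient dimension reduction (SDR) allows survival data with many covariates to be analyzed without a regression model. Its statistical limits are well studied for normal covariates, but much less so under the weaker assumptions used to justify it in practice. Let $T$ be a survival time, $C$ a censoring time and $X\in\mathbb R^p$ a covariate vector, with $T\perp\!\!\!\perp C\mid X$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$.

The structural assumption is that
$$(T,C)\perp\!\!\!\perp X\mid \Gamma^\top X \tag{1.1}$$
for a matrix $\Gamma$ with few columns. The smallest column space for which (1.1) holds is the central subspace $\mathcal S=\mathcal S_{(T,C)|X}$. It contains the central subspace $\mathcal S_{T|X}$ of $T$ alone. The nonzero rows of a basis of $\mathcal S$ form the active set $\mathcal A$, and we suppose that $|\mathcal A|\le q$.

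Ding, Qian and Wang (2020), hereafter DQW, estimate $\mathcal S$ and $\mathcal A$ by a penalized version of the double slicing of Li, Wang and Chen (1999). The later steps of their method rest on this estimate. Let $b$ be the number of slices, let $a$ be the signal of the weakest active covariate, and put $\bar p=\max(p,n)$. Theorem 4.1 of DQW gives a subspace error of order
$$(b+q^{1/2})\,(q\log\bar p/n)^{1/2}, \tag{1.2}$$
together with exact recovery of $\mathcal A$, under growth conditions which imply
$$na^2\gg (b^2q+q^2)\log\bar p. \tag{1.3}$$

For standard normal covariates, a sample size nearly linear in $q$ is enough for both tasks. One may therefore suspect that the $q^2$ in (1.3) is an artifact of the analysis. However, the assumptions of DQW are weaker than normality in two respects:

- The linearity condition of Li (1991) is imposed only on the true central subspaces.
- Sub-Gaussian tails are imposed only on the individual covariates, and not on their linear combinations.

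We have two aims. The first is to find the best possible replacements for (1.2) and (1.3) under these assumptions. It turns out that the quadratic dependence on $q$ can be removed for estimation but not for selection. The second aim is to identify what causes it.

## 2. Related work and contribution

Minimax rates for sparse sliced inverse regression were obtained by Tan, Shi and Yu (2020) and Lin et al. (2021) under normality assumptions. For fixed structural dimension and signal, the rate is $\{q\log(ep/q)/n\}^{1/2}$. The closest result on selection is due to Neykov, Lin and Liu (2016). For standard normal covariates and coefficients $\pm q^{-1/2}$, they show that the required sample size has order $q\log(p-q)$.

Coordinatewise tail assumptions are used by DQW, who build on Qian, Ding and Cook (2019). Kuchibhotla and Chakrabortty (2022) study such assumptions systematically. They recover the usual lasso rate under an additional tail condition on the residual, which is not available in SDR.

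Our first contribution is a set of lower bounds under the distributional assumptions of the DQW theorem. No procedure can select the variables exactly, uniformly over the class, with fewer than order $q^2\log q$ observations. This remains true when every active covariate has signal of order $q^{-1/2}$. The estimation rate also exceeds the normal-theory rate by a factor $(\log q)^{1/2}$.

Other quadratic barriers that we know of have different sources. Those for sparse principal components and canonical correlations are computational (Berthet and Rigollet (2013), Gao, Ma and Zhou (2017)). Chen et al. (2026) prove a quadratic lower bound for selection in linear regression when the signal and noise are chosen after the design is seen. Our bound applies to every procedure, with independent observations from a correctly specified Cox model. It does not conflict with the theory of penalized Cox regression (Bradic, Fan and Jiang (2011), Huang et al. (2013)), whose conditions concern the information matrix.

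Our second contribution is an estimator that matches the lower bounds up to constants, including their logarithmic factors. This requires bounded structural dimension and $n\gtrsim q\log q\,(b+\log^2q)\log\bar p$, a range that contains the one considered by DQW. Under their conditions it replaces (1.2) by $(q\log q/n)^{1/2}$. We also find the minimax number of misclassified variables, which decays only as the reciprocal of $na^2$ until it reaches zero.

Section 3 describes the least favorable models and the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 3. Methodology

Throughout, $q\ge8$, $p\ge3q$, and
$$\ell=\log q,\qquad L=\log(p/q).$$
We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. For a matrix $B$, $B_j$ is its $j$th row, $\sigma_d(B)$ its $d$th singular value, $\|B\|$ its operator norm, and $\|B\|_{2,1}=\sum_j|B_j|$.

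### 3.1. The double-slicing kernel

Fix two partitions of $[0,\infty)$ into nondegenerate intervals, one with $b_1\ge1$ slices for uncensored times and one with $b_0\ge1$ slices for censored times. Put $b=b_0+b_1$. Let $H\in\{1,\dots,b\}$ label the slice containing $(Y,\delta)$, and let $\pi_l=P(H=l)$, $\mu=\mathrm EX$ and $\Sigma=\operatorname{cov}(X)$. The kernel, called $\tilde U_1$ by DQW, is
$$U=\Sigma^{-1}\big(\pi_l^{1/2}\,\mathrm E(X-\mu\mid H=l)\big)_{l\le b}\in\mathbb R^{p\times b}.$$
Since $\operatorname{cov}\{\mathrm E(X\mid H)\}\preceq\Sigma$, we have
$$UU^\top\preceq\Sigma^{-1}. \tag{3.1}$$

For any vector-valued response $F=f(H)$, the population least squares coefficient is
$$B_F:=\Sigma^{-1}\operatorname{cov}(X,F)=U\Psi, \tag{3.2}$$
where $\Psi$ has rows $\pi_l^{1/2}f(l)^\top$. When $U$ spans $\mathcal S$, the columns of $B_F$ lie in $\mathcal S$ and its rows vanish outside $\mathcal A$.

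### 3.2. A least favorable family of Cox models

The idea is to mix a common group of subjects with a rare group of long-term survivors. In the common group, certain covariates are almost collinear. The rare group breaks the collinearity and keeps $\Sigma$ well conditioned, but nearly all of its members are censored.

Let $k=2\lfloor q/4\rfloor$ and $R^2=k\log k$. Let $\mathcal B_0,\mathcal B_1,\dots$ be consecutive blocks of $k$ coordinates, and put $u=k^{-1/2}1_{\mathcal B_0}$. We use two choices of $p\times N$ matrices $A$ and $D$.

- *Design I.* Here $N=1$, $A=w$ and $D=w+z$. The vector $w$ is supported on $\mathcal B_0$ and has $k/2$ entries equal to each of $\pm k^{-1/2}$. For an integer $0\le m\le k$, the vector $z$ equals $m^{-1/2}$ on $m$ coordinates of $\mathcal B_1$ and is zero elsewhere. If $m=0$, then $z=0$.
- *Design II.* Here $N=\lfloor p/k\rfloor-1$, and $A=D$ has columns $k^{-1/2}1_{\mathcal B_s}$, $1\le s\le N$.

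In both designs, $D^\top A=I_N$ and $A^\top u=D^\top u=0$.

Take independent variables $Z,\xi,\zeta,\zeta'$. The group label $Z$ is Bernoulli$(R^{-2})$, $\xi$ has density $g(x)=\cos^2(\pi x/2)1\{|x|\le1\}$, and $\zeta$ and $\zeta'$ are uniform on $[-1,1]^p$ and $[-1,1]^N$. Set
$$(W,V)=\begin{cases}(\xi,\ \zeta'/R),&Z=0,\\ (R(\xi-3),\ R\zeta'),&Z=1.\end{cases}$$
For $0<\epsilon\le1/2$ and $\theta\in\{0,\epsilon e_1,\dots,\epsilon e_N\}\subset\mathbb R^N$, define
$$X=(W-\theta^\top V)u+AV+(I_p-uu^\top-AD^\top)\zeta,\qquad \beta=u+D\theta. \tag{3.3}$$
Then $u^\top X=W-\theta^\top V$ and $D^\top X=V$, so that $\beta^\top X=W$.

Choose $t_*>0$ beyond all finite cut points of the slices. Let $\Lambda_0$ be continuous, piecewise linear, strictly increasing and unbounded, with $\Lambda_0(0)=0$. Let it increase by $1/b_1$ over the part of each uncensored slice that lies in $[0,t_*]$. The survival time follows the Cox model
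$$P(T>t\mid X)=\exp\{-\Lambda_0(t)e^{\beta^\top X}\}. \tag{3.4}$$
The censoring time is independent of everything else and equals $t_*$ with probability $1/2$. Otherwise it is uniform on the part in $[0,t_*]$ of a censored slice chosen uniformly at random. We write $P_\theta$ for the law of $(X,Y,\delta)$.

**Remark 3.1.** The rare group is displaced by order $R$ along directions that are spread over $k$ coordinates. Each covariate therefore moves by only order $(\log k)^{1/2}$, which coordinatewise sub-Gaussian tails permit on an event of probability $R^{-2}$. This cannot happen for elliptical covariates, because all their standardized linear combinations have the same law.

### 3.3. A refined double-slicing estimator

The estimator uses a multistage group lasso, following Zhang (2010). Given $2n_0$ observations of $(X,F)$, remove the means by forming $\tilde X_i=(X_{2i}-X_{2i-1})/\sqrt2$ and $\tilde F_i=(F_{2i}-F_{2i-1})/\sqrt2$. Starting from $J_0=\emptyset$, compute
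$$B^{(s)}\in\arg\min_B\ \frac1{2n_0}\sum_{i=1}^{n_0}|\tilde F_i-B^\top\tilde X_i|^2+\lambda\sum_{j\notin J_{s-1}}|B_j|,\qquad J_s=\{j:|B^{(s)}_j|>\tau\}, \tag{3.5}$$
and return the iterate with $s=s_*=\lceil\log_2p\rceil+1$.

Let $\sigma_*$, $\kappa$ and $a$ be the lower bounds in conditions (B4)–(B6) below. For large constants $K_M$ and $K_\lambda$, set
$$\gamma=\sigma_*/800,\qquad M=K_M(q\ell)^{1/2},\qquad \lambda=K_\lambda(\ell L/n)^{1/2},\qquad \tau=5\lambda/\gamma.$$

**Algorithm 1.** Take three disjoint subsamples of size $2n_0$, where $n_0=\lfloor n/6\rfloor$.

1. From the first, compute the slice frequencies $\hat\pi_l$, and define $F^\circ=e_H/\hat\pi_H^{1/2}\in\mathbb R^b$. If a slice is empty, return arbitrary estimates.
2. On the second, run (3.5) with response $F^\circ/\sqrt b$. Multiply the output by $\sqrt b$ to obtain $\hat U$. Let $\hat\Phi$ contain the right singular vectors of $\hat U$ whose singular values exceed $\kappa/2$.
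3. On the third, run (3.5) with response $F=\hat\Phi^\top F^\circ\,1\{|\hat\Phi^\top F^\circ|\le M\}$ to obtain $\hat B$. Return
$$\hat{\mathcal S}=\operatorname{Span}(\hat B),\qquad \hat{\mathcal A}=\{j:|\hat B_j|>\kappa\sigma_*^{1/2}a/8\}.$$

**Remark 3.2.** The algorithm solves $O(\log p)$ convex programs and one singular value decomposition. Refining a pilot estimate on fresh data follows Gao, Ma and Zhou (2017) and Tan, Shi and Yu (2020). Here this step removes $b$ from the rate, and the truncation at $M$ avoids a remaining $\log b$.

## 4. Theoretical results

Fix positive constants $\bar d\ge1$, $c_H$, $c_X$, $\sigma_*$ and $\kappa$. For $a\ge0$, let $\mathcal P(a)$ be the class of laws of $(X,T,C)$ that satisfy $T\perp\!\!\!\perp C\mid X$ and the following conditions.

(B1) The subspaces $\mathcal S$ and $\mathcal S_{T|X}$ exist, and $\mathrm E(X\mid\Gamma^\top X)$ is affine in $\Gamma^\top X$ when $\Gamma$ is a basis of either. Moreover, $\operatorname{Span}(U)=\mathcal S$, $1\le d=\dim\mathcal S\le\bar d$ and $|\mathcal A|\le q$.

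(B2) $\pi_l\ge c_H/b$ for every $l$.

(B3) $P(|X_j-\mu_j|>t)\le2e^{-c_Xt^2}$ for all $j$ and $t>0$. The same holds conditionally on each slice, with the slice mean in place of $\mu_j$.

(B4) $\lambda_{\min}(\Sigma)\ge\sigma_*$.

(B5) $\sigma_d(U)\ge\kappa$.

(B6) $|U_j|\ge a$ for every $j\in\mathcal A$.

Up to constants, these are conditions (A1)–(A6) of DQW, together with their standing assumptions of coverage, sparsity and bounded structural dimension. Their bound on the entries of $\Sigma$ follows from (B3). By (3.1), $a^2|\mathcal A|\le\bar d/\sigma_*$, so $q^{-1/2}$ is the largest order of $a$ compatible with $q$ active covariates.

We measure the subspace error by $\rho(\hat{\mathcal S},\mathcal S)=\|\mathrm P_{\hat{\mathcal S}}-\mathrm P_{\mathcal S}\|_F$, where $\mathrm P$ denotes orthogonal projection. The selection error is $|\hat{\mathcal A}\triangle\mathcal A|$.

### 4.1. Lower bounds

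**Theorem 4.1.** *There are absolute constants $c_0,c>0$ with the following property. Suppose that $c_H,c_X,\sigma_*,\kappa\le c_0$, $n\ge1$ and $0\le a\le cq^{-1/2}$. For any estimators $\hat{\mathcal S}$ and $\hat{\mathcal A}$, each inequality below holds with probability at least $1/4$ under some Cox model of Section 3.2 that belongs to $\mathcal P(a)$.*

(i) *In all cases,* $\rho(\hat{\mathcal S},\mathcal S)\ge c\min\{1,(q\ell/n)^{1/2}\}$.

(ii) *If $0<na^2\le cq\ell$, then* $|\hat{\mathcal A}\triangle\mathcal A|\ge c\min\{q,\ q\ell/(na^2)\}$.

(iii) *If $na^2\le c\ell L$, then* $|\hat{\mathcal A}\triangle\mathcal A|\ge cq$ *and* $\rho(\hat{\mathcal S},\mathcal S)\ge c\min\{1,(q\ell L/n)^{1/2}\}$.

*In these models $\mathcal S=\mathcal S_{T|X}$, and the eigenvalues of $\Sigma$ lie between two positive absolute constants.*

Taking $a=cq^{-1/2}$ in (ii) shows that exact selection fails whenever
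$$n\le c\,q^2\log q. \tag{4.1}$$
If $p$ is polynomial in $q$, the right side has order $q^2\log p$. This is the quantity that condition (A7) of DQW requires to be small relative to $n$. Their selection result therefore cannot be extended to $n=o(q^2\log p)$ in this regime, by any method.

### 4.2. Upper bounds and minimax rates

**Theorem 4.2.** *Fix $0<\eta<1/4$. There are constants $K_M,K_\lambda,K$, depending only on $\eta,\bar d,c_H,c_X,\sigma_*,\kappa$, with the following property. Suppose that*
$$n\ge Kq\ell\,(b+\ell^2)\log\bar p. \tag{4.2}$$
*Then, under every law in $\mathcal P(a)$, Algorithm 1 satisfies the following with probability at least $1-\eta$.*

(i) *In all cases,* $\rho(\hat{\mathcal S},\mathcal S)\le K(q\ell L/n)^{1/2}$.

(ii) *If $na^2\ge K\ell L$, then* $\rho(\hat{\mathcal S},\mathcal S)\le K(q\ell/n)^{1/2}$ *and* $|\hat{\mathcal A}\triangle\mathcal A|\le Kq\ell/(na^2)$.

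Under (A6)–(A7) of DQW, the right side of (4.2) is $o(n)$, and (1.3) gives $na^2\gg\ell(q+L)$. Thus Algorithm 1 recovers $\mathcal A$ under their conditions, and its error bound contains neither $b$ nor $p$.

The selection error is an integer, and the empty set makes at most $q$ errors. The two theorems therefore combine as follows.

**Corollary 4.1.** *Under the conditions of Theorem 4.1 and (4.2), the minimax errors over $\mathcal P(a)$ have the following orders, for suitable constants $c$ and $K$.*

| Signal | Subspace error | Misclassified variables |
|---|---|---|
| $na^2\le c\,\ell L$ | $(q\ell L/n)^{1/2}$ | $q$ |
| $K\ell L\le na^2\le c\,q\ell$ | $(q\ell/n)^{1/2}$ | $q\ell/(na^2)$ |
| $na^2\ge K\ell(q+L)$ | $(q\ell/n)^{1/2}$ | $0$ |

*Here the upper bounds hold uniformly with probability at least $1-\eta$, and the lower bounds hold with worst-case probability at least $1/4$. In particular, the threshold for exact selection is*
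$$a^2\asymp\frac{(q+\log p)\log q}{n}. \tag{4.3}$$

For example, let $b$ be bounded, $p=q^2$ and $a=cq^{-1/2}$. A large multiple of $q\log^4q$ observations estimates $\mathcal S$ consistently and misclassifies only $o(q)$ variables. The sample size needed to eliminate the last error has exact order $q^2\log q$.

**Remark 4.1.** The quadratic cost is not caused by unbounded covariates. Add to the class the restriction $\max_j|X_j|\le K_X$, for a constant $K_X\ge10$. Then both theorems hold with $\ell$ replaced by $1$ in their numbered statements and in $\lambda$, with $M$ and (4.2) unchanged. The threshold (4.3) becomes $(q+\log p)/n$. Appendix A.4 gives the details.

**Remark 4.2.** Since $\mathcal S=\mathcal S_{T|X}$ in our examples, Theorem 4.1 also applies to $\mathcal S_{T|X}$ and its active set over $\mathcal P(a)$. It does not apply to the smaller class that DQW use for their inverse-weighting step. That class requires an index density bounded below, and also $|X|\le K$. With fixed constants, the latter condition and (B4) force $p\le K^2/\sigma_*$.

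### 4.3. The roles of the covariance matrix and of censoring

DQW suggest using a structured covariance estimator when such structure is available. The next result shows that information about $\Sigma$ can change the order of the required sample size. Constants have the same dependence as in Theorem 4.2.

**Proposition 4.1.** *If $\Sigma$ is known and $na^2\ge Kb\log p$, then $\mathcal A$ can be recovered exactly with probability at least $1-\eta$, uniformly over $\mathcal P(a)$.*

For the Cox models of Section 3.2, observing every survival time has a similar effect, even when $\Sigma$ is unknown.

**Proposition 4.2.** *Suppose that (3.4) holds with $\Lambda_0$ known, and that $X$ satisfies (B4) and the unconditional part of (B3). Let $\beta$ have at most $q$ nonzero entries, each of magnitude at least $a$. If all $T_i$ are observed, $n\ge Kq\ell^3\log p$ and $na^2\ge K\log^2p$, then the support of $\beta$ can be recovered exactly with probability at least $1-\eta$.*

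Both propositions cover the models that prove Theorem 4.1. In the example after Corollary 4.1, they reduce the sample size for these models from order $q^2\log q$ to $O(q\log q)$ and $O(q\log^4q)$, respectively.

## 5. Concluding remarks

Under the linearity condition and coordinatewise tail bounds, estimation and exact selection need sample sizes of different polynomial orders. The rate (1.2) can be improved substantially, but a quadratic condition on the sparsity is needed for selection. Guarantees nearly linear in $q$ require a further assumption, such as knowledge of $\Sigma$.

We have not determined the best dependence on $b$ or the best logarithmic factors in the side condition (4.2). Algorithm 1 is also tuned using $q$, $a$ and the constants of the class, and we have not studied adaptation to them.

## APPENDIX: PROOFS

The letters $c$ and $K$ denote positive constants that may change from line to line. In Section A.1 they are absolute.

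### A.1. Proof of Theorem 4.1

Note that $\max(4,q/4)\le k\le q/2$. Hence $R\ge2$, $R^2\asymp q\ell$ and $P(Z=0)\ge3/4$. Also, $W\le1$ always, and $\mathrm EW^2\le17$.

**Lemma A.1.** *Every model of Section 3.2 satisfies (B1)–(B5) with $d=1$ and absolute constants. Moreover, $\mathcal S=\mathcal S_{T|X}=\operatorname{Span}(\beta)$, $\lambda_{\max}(\Sigma)\le K$, and $|U_j|\ge\kappa_0|\beta_j|$ for an absolute constant $\kappa_0\in(0,1]$.*

*Proof.* **Central subspace.** Given $Z=0$, $X$ is a linear function of $(\xi,\zeta',\zeta)$. This linear map is onto $\mathbb R^p$: to obtain $x$, take $\zeta=x$, $V=D^\top x$ and $W=u^\top x+\theta^\top V$. So, given $Z=0$, $X$ has a positive density on a ball around the origin.

By (3.4), the conditional law of $T$ determines $\beta^\top X$. If $T\perp\!\!\!\perp X\mid\mathrm P_{\mathcal R}X$, then $\beta^\top x$ equals a function of $\mathrm P_{\mathcal R}x$ almost everywhere on this ball. By Fubini's theorem, $\beta\in\mathcal R$. Since $\operatorname{Span}(\beta)$ is sufficient for $(T,C)$, both central subspaces equal $\operatorname{Span}(\beta)$. The vector $\beta$ has at most $2k\le q$ nonzero entries.

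**Covariance.** Put $\Pi=I_p-uu^\top-AD^\top$. For $\theta=0$, the covariate vector is $X^0=Wu+AV+\Pi\zeta$, and the three terms are uncorrelated. We have $\operatorname{var}(W)\asymp1$, and $\operatorname{cov}(V)$ and $\operatorname{cov}(\zeta)$ are multiples of the identity with factors in $[1/3,2/3]$. Therefore
$$\operatorname{var}(x^\top X^0)\asymp(u^\top x)^2+|A^\top x|^2+|\Pi^\top x|^2\asymp|x|^2.$$
The last step uses $x=uu^\top x+DA^\top x+\Pi^\top x$, $\|A\|=1$ and $\|D\|\le\sqrt2$. For general $\theta$, $X=\{I_p-u(D\theta)^\top\}X^0$. This matrix and its inverse $I_p+u(D\theta)^\top$ have norms at most $2$. The eigenvalue bounds follow.

**Linearity and signal.** Since $V$ and $\zeta$ have mean zero given $(Z,\xi)$, we have $\mathrm E(X\mid W)=Wu$. This is the linearity condition, and it gives $\Sigma\beta=\operatorname{var}(W)u$. As $H\perp\!\!\!\perp X\mid W$,
$$U=\beta\phi^\top/\operatorname{var}(W),\qquad \phi_l=\pi_l^{1/2}\,\mathrm E(W-\mathrm EW\mid H=l).$$
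Let $\psi(x)=P(\delta=1\mid W=x)=1-\mathrm E\exp\{-\Lambda_0(C)e^x\}$. Because $\Lambda_0(t_*)=1$, $\psi$ is the sum of $\psi_0(x)=\{1-\exp(-e^x)\}/2$ and an increasing function. Let $W^*$ be an independent copy of $W$. Since $\delta$ is a function of $H$,
$$|\phi|\ge\operatorname{cov}(W,\delta)=\tfrac12\mathrm E\big[(W-W^*)\{\psi(W)-\psi(W^*)\}\big]\ge\tfrac9{16}\operatorname{cov}\{\xi,\psi_0(\xi)\}>0.$$
With $|\beta|\ge1$, this proves coverage, (B5) and the bound on $|U_j|$.

**Slices.** Given $W=x$, an uncensored slice has probability at most $e/b_1$ when $x\le1$, and at least $e^{-1-e}/(2b_1)$ when $|x|\le1$. When $x\le1$, a censored slice $\mathcal H$ has probability between $e^{-e}P(C\in\mathcal H)$ and $P(C\in\mathcal H)$, where $P(C\in\mathcal H)\ge1/(2b_0)$. This proves (B2). It also shows that $P(H=l\mid X)\le K\pi_l$.

**Tails.** Each row of $A$ has at most one nonzero entry, of size $k^{-1/2}$. Each column of $D$ has $\ell_1$ norm at most $2\sqrt k$. Hence $|(\Pi\zeta)_j|\le4$. It follows that $|X_j|\le5$ when $Z=0$, and $|X_j|\le10R/\sqrt k$ when $Z=1$. Thus
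$$\mathrm E\exp(X_j^2/100)\le e^{1/4}+R^{-2}e^{R^2/k}\le3.$$
By the previous paragraph, the same expectation given $H=l$ is at most $3K$. Centering and Markov's inequality give (B3). ∎

**Lemma A.2.** *For each design and each $\epsilon$, there is a law $Q$ such that $\mathrm{KL}(P_\theta\,\|\,Q)\le K_0\epsilon^2/R^2$ for every $\theta$, where $K_0$ is absolute.*

*Proof.* Put $W'=u^\top X=W-\theta^\top V$. The observation is a function of $(Z,\zeta,\zeta',W',Y,\delta)$, and this function does not depend on $\theta$. It suffices to bound the divergence for this larger vector.

Let $\epsilon_0=\epsilon/R$ and $\epsilon_1=\epsilon$. Given $(Z,\zeta,\zeta')$, $W'$ equals $\xi-t$ if $Z=0$, and $R(\xi-t-3)$ if $Z=1$, for a shift $|t|\le\epsilon_Z$. Under $Q$, keep the law of $(Z,\zeta,\zeta')$. Generate $W'$ with no shift, but draw $\xi$ from
$$g_Z=(1-\epsilon_Z^2)g+(\epsilon_Z^2/4)1_{[-2,2]}.$$
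Then generate $(Y,\delta)$ with cumulative hazard $\Lambda_0e^{W'}$ and the same censoring law.

Since $\sqrt g$ is Lipschitz, for $|x|\le2$ we have
$$\{g(x+t)-g_Z(x)\}^2\le K\epsilon_Z^2\{g(x)+\epsilon_Z^2\}\le K\epsilon_Z^2\,g_Z(x).$$
So the conditional $\chi^2$ divergence for $W'$, and hence its conditional Kullback–Leibler divergence, is at most $K\epsilon_Z^2$.

Next put $h=\theta^\top V$. The conditional log likelihood ratio for $(Y,\delta)$ is $\delta h-\Lambda_0(Y)e^W(1-e^{-h})$. Both $\delta$ and $\Lambda_0(Y)e^W$ have conditional mean $\psi(W)\le e^W$. The conditional divergence is therefore
$$\psi(W)(h-1+e^{-h})\le h^2e^{W+|h|}.$$
If $Z=0$, this is at most $K\epsilon^2/R^2$. If $Z=1$, it is at most $\epsilon^2R^2e^{-3R/2}\le K\epsilon^2$. By the chain rule, the total divergence is at most $K\,\mathrm E\epsilon_Z^2\le K_0\epsilon^2/R^2$. ∎

*Proof of Theorem 4.1.* Put $c_1=1/(8K_0)$ and $\alpha=a/\kappa_0$. Take $c$ small enough that $\alpha\le1/(2\sqrt k)$. By Lemma A.1, a model belongs to $\mathcal P(a)$ if every nonzero $|\beta_j|$ is at least $\alpha$. This always holds for $j\in\mathcal B_0$.

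In Design I, suppose that $n\epsilon^2\le c_1R^2$. Pinsker's inequality and the triangle inequality through $Q^n$ give $\mathrm{TV}(P_0^n,P_\epsilon^n)\le1/2$. So every test errs with probability at least $1/4$ under one of the two models.

In Design II, $N\ge\max(5,p/q)$. Suppose that $n\epsilon^2\le c_1R^2\log N$. If $\theta$ is uniform on $\{\epsilon e_1,\dots,\epsilon e_N\}$, its mutual information with the data is at most $(\log N)/8$. By Fano's inequality, every test errs with average probability at least $7/8-\log2/\log5>1/4$.

An estimator whose error is less than half the separation between the models identifies the true model. It remains to choose the parameters.

(i) Use Design I with $m=0$ and $\epsilon=\min\{1/2,(c_1R^2/n)^{1/2}\}$. The two subspaces are at distance $\sqrt2\,\epsilon(1+\epsilon^2)^{-1/2}\ge\epsilon$.

(ii) Use Design I with $m=\min\{k,\lfloor c_1R^2/(n\alpha^2)\rfloor\}$ and $\epsilon=\alpha\sqrt m$. For small $c$, we have $m\ge1$. Also $\epsilon\le1/2$ and $n\epsilon^2\le c_1R^2$. The $m$ additional nonzero entries of $\beta$ equal $\alpha$, and the two active sets differ in exactly these indices.

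(iii) Use Design II with $\epsilon=\min\{1/2,(c_1R^2\log N/n)^{1/2}\}$. For small $c$, the condition $na^2\le c\ell L$ gives $\epsilon/\sqrt k\ge\alpha$. Any two active sets differ in $2k$ indices. The angle between any two subspaces has cosine $(1+\epsilon^2)^{-1}$, so their distance is at least $\epsilon$. ∎

### A.2. Three lemmas on the multistage group lasso

Let $\hat\Sigma=n_0^{-1}\sum_i\tilde X_i\tilde X_i^\top$. The first lemma is a restricted eigenvalue bound of the type proved for bounded rows by Rudelson and Zhou (2013). Its proof applies the sampling argument of Schapire et al. (1998) at several scales; compare Haviv and Regev (2017).

**Lemma A.3.** *Assume (B4) and the unconditional part of (B3). If $n_0\ge Kq\ell^3\log p$, then with probability at least $1-\eta$,*
$$x^\top\hat\Sigma x\ge2\gamma|x|^2-\frac{\gamma}{49q}\|x\|_1^2\qquad\text{for all }x\in\mathbb R^p. \tag{A.1}$$

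*Proof.* Let $s=\max(98q/\sigma_*,s_0)$, where $s_0$ is a large constant. We show that $x^\top\hat\Sigma x\ge1/400$ whenever $x^\top\Sigma x=1$ and $\|x\|_1^2\le s$. By homogeneity, $x^\top\hat\Sigma x\ge(x^\top\Sigma x-\|x\|_1^2/s)/400$ then holds for all $x$, which implies (A.1). Write $P$ and $\hat P$ for the true and empirical laws of $\tilde X$.

**Truncation.** Let $X'$ be $\tilde X$ with each coordinate clipped at $\pm M_0$, where $M_0=K(\log s)^{1/2}$, and put $X''=\tilde X-X'$. By (B3) and the Cauchy–Schwarz inequality, $\mathrm E\exp\{c(X_j'')^2\}\le1+s^{-2}$. By Chernoff's bound, with probability at least $1-\eta/2$,
$$\max_j\hat P(X_j'')^2\le K(s^{-2}+\log p/n_0).$$
The same bound holds for $P$. By Minkowski's inequality, $x^\top X''$ has norm at most $1/50$ in both $L^2(P)$ and $L^2(\hat P)$. Thus $f=x^\top X'$ satisfies $Pf^2\ge0.9$ and $|f|\le\Omega:=M_0\sqrt s$.

**One scale.** Let $\mathcal T=\{2^i/6:i\ge0\}\cap[0,\Omega]$. For $t\in\mathcal T$, put $N_t=\lceil10\,\Omega^2\log\Omega/t^2\rceil$. Let $\mathcal F_t$ be the set of averages of $N_t$ functions from $\{0,\pm\sqrt sX'_1,\dots,\pm\sqrt sX'_p\}$. The function $f$ is a convex combination of these $2p+1$ functions. Sampling from that combination gives a random $\hat f\in\mathcal F_t$. By Hoeffding's inequality, at every point, $|\hat f-f|>t$ has sampling probability at most $\Omega^{-4}$.

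For a fixed event $E$, we have $\mathrm E\exp\{-n_0\hat P(E)\}\le\exp\{-n_0P(E)/2\}$. Hence $P(E)\le2\hat P(E)+2v/n_0$ with probability at least $1-e^{-v}$. Apply this to $E=\{|h|>2t\}$ for all $h\in\mathcal F_t$ and $t\in\mathcal T$, with $v=2N_t\log(2p+1)$. The total failure probability is at most $\sum_t(2p+1)^{-N_t}\le\eta/2$. Averaging over $\hat f$ gives, simultaneously for all $f$ and $t$,
$$P(|f|>3t)\le2\hat P(|f|>t)+4N_t\log(2p+1)/n_0+3\Omega^{-4}.$$

**Summing the scales.** For $|y|\le\Omega$,
$$y^2\le\tfrac14+36\sum_{t\in\mathcal T}t^21\{|y|>3t\},\qquad \sum_{t\in\mathcal T}t^21\{|y|>t\}\le\tfrac43y^2.$$
It follows that
$$0.9\le Pf^2\le\tfrac14+96\hat Pf^2+K\Omega^2\log^2\Omega\,\log p/n_0+K\Omega^{-2}.$$
Since $\Omega^2\log^2\Omega\le Kq\ell^3$, the last two terms total at most $0.15$ when $s_0$ and the constant in the sample size condition are large. Thus $\hat Pf^2\ge1/192$, and $(x^\top\hat\Sigma x)^{1/2}\ge192^{-1/2}-1/50\ge1/20$. ∎

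For a matrix $B$ whose rows vanish outside $\mathcal A$, define
$$G=\frac1{n_0}\sum_i\tilde X_i(\tilde F_i-B^\top\tilde X_i)^\top,\qquad \Delta^2=\sum_{j\in\mathcal A}|G_j|^2+\sum_{j\notin\mathcal A}(|G_j|-\lambda/2)_+^2.$$
Allowing some $|G_j|$ to exceed $\lambda/2$, as in Sun and Zhang (2013), yields $L$ in place of $\log p$. The next lemma is deterministic and adapts the contraction argument of Zhang (2010).

**Lemma A.4.** *Suppose that (A.1) holds, $\Delta\le\lambda\sqrt q$ and $\tau=5\lambda/\gamma$. Then the output $\hat B$ of (3.5) satisfies $\|\hat B-B\|_F\le\tau\sqrt q$. If also $|B_j|\ge2\tau$ for all $j\in\mathcal A$, then*
$$\|\hat B-B\|_F\le4\Delta/\gamma+\tau\sqrt q/p.$$

*Proof.* Suppose that $J=J_{s-1}$ satisfies $|J\setminus\mathcal A|\le q$, which is true for $s=1$. Put $\Theta=B^{(s)}-B$ and $h=|J\triangle\mathcal A|\le2q$. We have $\langle G,\Theta\rangle\le\Delta\|\Theta\|_F+(\lambda/2)\sum_{j\notin\mathcal A}|\Theta_j|$. Comparing the objective at $B^{(s)}$ and at $B$ therefore gives
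$$\tfrac12\operatorname{tr}(\Theta^\top\hat\Sigma\Theta)+\frac\lambda2\sum_{j\notin J\cup\mathcal A}|\Theta_j|\le(\Delta+\lambda\sqrt h)\|\Theta\|_F.$$
Since $|J\cup\mathcal A|\le2q$, this implies $\|\Theta\|_{2,1}\le7\sqrt q\,\|\Theta\|_F$.

By Minkowski's inequality, the squared $\ell_1$ norms of the columns of $\Theta$ sum to at most $\|\Theta\|_{2,1}^2$. Applying (A.1) to each column gives $\operatorname{tr}(\Theta^\top\hat\Sigma\Theta)\ge\gamma\|\Theta\|_F^2$. Hence
$$\omega_s:=\|\Theta\|_F\le\frac2\gamma(\Delta+\lambda\sqrt h)\le\tau\sqrt q. \tag{A.2}$$
Then $|J_s\setminus\mathcal A|\le\omega_s^2/\tau^2\le q$, and the first claim follows by induction.

Under the additional assumption, $|\Theta_j|\ge\tau$ for every $j\in J_s\triangle\mathcal A$. So $|J_s\triangle\mathcal A|^{1/2}\le\omega_s/\tau$, and (A.2) gives $\omega_{s+1}\le2\Delta/\gamma+\omega_s/2$. Iterating proves the second claim. ∎

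The last lemma shows where the factor $\log q$ enters the upper bound.

**Lemma A.5.** *Under a law in $\mathcal P(0)$, let $F=f(H)$ satisfy $\mathrm E|F|^2\le K_1$ and $|F|\le K_1(q\ell)^{1/2}$, and take $B=B_F$. If $n_0\ge q\ell^2L$ and $K_\lambda$ is large enough, then with probability at least $1-\eta$,*
$$\Delta^2\le Kq\ell/n\le\lambda^2q.$$
*The constants may depend on $K_1$, but not on the dimension of $F$.*

*Proof.* Let $r=\tilde F-B^\top\tilde X$. Then $\mathrm E\tilde Xr^\top=0$, and both $\mathrm E|r|^2$ and $\sigma_*\|B\|_F^2$ are at most $K_1$. In particular, $\|B\|_{2,1}\le K\sqrt q$. With $h=q\ell$, (B3) gives $\|\tilde X_j\|_{L^v}\le K\sqrt v$ and $\|r\|_{L^v}\le K\sqrt{hv}$ for $v\ge1$.

For an integer $v\ge2$, Hölder's inequality gives
$$\begin{aligned}
\mathrm E|\tilde X_jr|^v&\le(\mathrm E|r|^2)^{1-1/\ell}\big(\mathrm E|\tilde X_j|^{v\ell}|r|^{(v-2)\ell+2}\big)^{1/\ell}\\
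&\le K\|\tilde X_j\|_{L^{2v\ell}}^v\,\|r\|_{L^{2v\ell}}^{v-2+2/\ell}\\
&\le K(Kv\ell)^{v/2}(Khv\ell)^{v/2-1+1/\ell}.
\end{aligned}$$
Since $(h\ell)^{1/\ell}\le K$, we obtain
$$\mathrm E|\tilde X_jr|^v\le\frac{v!}2\,(K\ell)\,(K\ell\sqrt h)^{v-2}. \tag{A.3}$$

We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko (1986)). It states that if $n_0$ independent centered vectors have $v$th moments at most $v!\,\sigma^2\nu^{v-2}/2$ for all integers $v\ge2$, then the norm of their sum exceeds $x$ with probability at most $2\exp[-x^2/\{2(n_0\sigma^2+\nu x)\}]$. As $h\ell/n_0\le1/L$, it gives
$$P\big\{|G_j|>K(\ell/n)^{1/2}(\sqrt t+t/\sqrt L)\big\}\le2e^{-t}.$$
Take $t=L+y$ with $y\ge0$. For large $K_\lambda$,
$$P\{|G_j|-\lambda/2>K(\ell/n)^{1/2}y\}\le2(q/p)e^{-y}.$$
Hence $\mathrm E(|G_j|-\lambda/2)_+^2\le Kq\ell/(pn)$. By (A.3) with $v=2$, also $\mathrm E|G_j|^2\le K\ell/n$. Thus $\mathrm E\Delta^2\le Kq\ell/n$, with $K$ not depending on $K_\lambda$. Apply Markov's inequality, and increase $K_\lambda$ if necessary. ∎

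### A.3. Proof of Theorem 4.2

We condition on the earlier subsamples at each step. There are five exceptional events, and we allow each probability $\eta/5$. The constants are chosen in the order $K_M$, $K_\lambda$, $K$.

**Step 1.** By (B2), (4.2) and Chernoff's bound, we may assume that $1/2\le\pi_l/\hat\pi_l\le2$ for all $l$. Then $\mathrm EF^\circ F^{\circ\top}\preceq2I_b$ and $|F^\circ|^2/b\le2/c_H$. By (3.2),
$$U^\circ:=B_{F^\circ}=U\operatorname{diag}\{(\pi_l/\hat\pi_l)^{1/2}\}.$$
This matrix has rank $d$, and $\sigma_d(U^\circ)\ge\kappa/\sqrt2$.

**Step 2.** Lemmas A.3–A.5, applied to $F^\circ/\sqrt b$, and (4.2) give
$$\|\hat U-U^\circ\|_F\le\tau(bq)^{1/2}\le\kappa/10.$$
By Weyl's inequality, $\sigma_d(\hat U)>0.6\kappa$ and $\sigma_{d+1}(\hat U)\le0.1\kappa$. So $\hat\Phi$ has $d$ columns, and $\sigma_d(U^\circ\hat\Phi)\ge\kappa/2$.

**Step 3.** Put $F'=\hat\Phi^\top F^\circ$. Then $B_{F'}=U^\circ\hat\Phi$ and $\mathrm E|F'|^2\le2d$. The event $E=\{|F'|>M\}$ has probability at most $2d/M^2$. By (B3), $\mathrm E\{(X_j-\mu_j)^21_E\}\le KM^{-2}\log M$.

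The rows of $B_{F'}-B_F$ vanish outside $\mathcal A$. On $\mathcal A$ they therefore equal $\Sigma_{\mathcal A\mathcal A}^{-1}\operatorname{cov}(X_{\mathcal A},F'1_E)$. By the Cauchy–Schwarz inequality, for large $K_M$,
$$\|B_{F'}-B_F\|_F^2\le KqM^{-2}\log M\le\kappa^2/16.$$
Thus $B=B_F$ has $\sigma_d(B)\ge\kappa/4$ and spans $\mathcal S$. With $B^+$ its pseudoinverse, $U=BB^+U$. By (3.1), $\|U\|\le\sigma_*^{-1/2}$, and therefore
$$|B_j|\ge a':=\kappa\sigma_*^{1/2}a/4\qquad\text{for }j\in\mathcal A.$$

Apply Lemmas A.3–A.5 to the third subsample. They give $\|\hat B-B\|_F\le K(q\ell L/n)^{1/2}$. If $na^2\ge K\ell L$, then $a'\ge2\tau$, and the bound improves to $K(q\ell/n)^{1/2}$.

Since $\dim\hat{\mathcal S}\le d$,
$$\rho(\hat{\mathcal S},\mathcal S)\le\sqrt2\,\|(I-\mathrm P_{\hat{\mathcal S}})\mathrm P_{\mathcal S}\|_F=\sqrt2\,\|(I-\mathrm P_{\hat{\mathcal S}})(B-\hat B)B^+\|_F\le\frac6\kappa\|\hat B-B\|_F.$$
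Finally, each $j\in\hat{\mathcal A}\triangle\mathcal A$ has $|\hat B_j-B_j|\ge a'/2$. So, for $a>0$, $|\hat{\mathcal A}\triangle\mathcal A|\le4\|\hat B-B\|_F^2/a'^2$. ∎

### A.4. Remaining proofs

*Proof of Remark 4.1.* In Section 3.2, take $R^2=k$. Then $R\ge2$ and $|X_j|\le10$. Lemmas A.1 and A.2 and the proof of Theorem 4.1 apply with $R^2\asymp q$.

For the upper bound, bounded covariates give $|r|\le K\sqrt h$ in Lemma A.5. So (A.3) may be replaced by $\mathrm E|\tilde X_jr|^v\le K(K\sqrt h)^{v-2}$. The same calculation gives $\mathrm E\Delta^2\le Kq/n$ for $\lambda=K_\lambda(L/n)^{1/2}$. The rest of the proof is unchanged. ∎

*Proof of Proposition 4.1.* Take $F=e_H$. By (3.2), the rows of $B_F$ have norm at least $a(c_H/b)^{1/2}$ on $\mathcal A$ and vanish elsewhere. Row $j$ is the mean of $(\Sigma^{-1}\tilde X)_j\tilde F^\top$. This vector has second moment at most $1/\sigma_*$, because $|\tilde F|\le1$.

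Divide the pair differences into $N'=\lceil8\log(p/\eta)\rceil$ groups of equal size $n'\asymp n/N'$. This is possible because $a^2\le1/\sigma_*$ and $na^2\ge Kb\log p$. By Chebyshev's inequality, each group average is within $2(\sigma_*n')^{-1/2}$ of its mean with probability at least $3/4$.

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ this holds for a majority of groups, for every $j$. The median of the norms of the group averages then estimates $|(B_F)_j|$ with error less than $a(c_H/b)^{1/2}/2$. Thresholding at this value recovers $\mathcal A$. ∎

*Proof of Proposition 4.2.* Let $\mathcal A$ be the support of $\beta$, and take $F=-\log\Lambda_0(T)$. Then $F=\beta^\top X+\varepsilon$, where $\varepsilon$ is standard Gumbel and independent of $X$. By Lemma A.3 and Bernstein's inequality, with probability at least $1-\eta/2$, (A.1) holds and $\max_j\hat\Sigma_{jj}\le K$. In particular, $\hat\Sigma_{\mathcal A\mathcal A}\succeq\gamma I$.

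Let $B$ be the least squares estimator restricted to $\mathcal A$, so that $G_j=0$ for $j\in\mathcal A$. Given the covariates, each entry of $B-\beta$ and of $G$ is a linear combination of the differenced errors, with coefficient vector of norm at most $Kn^{-1/2}$. These errors are independent, centered and subexponential. So, with probability at least $1-\eta/2$, all these entries have magnitude at most $Kn^{-1/2}\log p$.

Run (3.5) with $\lambda$ equal to twice this bound and $\tau=5\lambda/\gamma$. Then $\Delta=0$, and the condition on $a$ gives $|B_j|\ge2\tau$ on $\mathcal A$. Lemma A.4 yields $|\hat B-B|\le\tau\sqrt q/p<\tau$. Hence $J_{s_*}=\mathcal A$. ∎
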